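# Clipped SGD Is Optimal among Low-Memory Optimizers: The Memory–Confidence Trade-off under Heavy-Tailed Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum, clipping, normalization and Adam treat heavy-tailed noise differently, but each stores only a few vectors. We show that this shared feature limits them all. Let the gradient noise be a martingale difference sequence in $\mathbb R^d$ with effective dimension $r$, whose conditional $p$-th moments are bounded on average over time. For every optimizer with $m\ge d$ bits of memory, the cost of confidence $1-\delta$ exceeds its unlimited-memory value by a factor of at least $\sqrt{rd/m}$, up to logarithms. This holds for strongly convex, convex and nonconvex objectives. It implies that clipped SGD is minimax optimal, up to logarithms, among all optimizers with near-linear memory on noise-dominated convex problems. For $p=2$ and smooth objectives, a deterministic subspace method attains the factor $\sqrt{rd/m}$ throughout the range of $m$. For every $p\in(1,2]$, about $rd$ bits are necessary and sufficient to remove the factor. This threshold is unchanged if the moment bound is imposed at every step.

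## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is strongly convex, convex or nonconvex, and is accessed through unbiased stochastic gradients. The noise has a finite moment of order $p\in(1,2]$. Write $q=p/(p-1)$. Let $\sigma$ be the size of the noise in any one direction and $\sigma\sqrt r$ the size of its norm. The number $r\le d$ is the *effective dimension*.

Much recent work asks how much machinery such noise demands. Vanilla SGD converges in expectation, with or without momentum (Fatkhullin et al., 2025; Liu, 2026; Yamada et al., 2026). Clipping and normalization improve the nonconvex rate (J. Zhang et al., 2020; Liu and Zhou, 2025). Clipping also gives a logarithmic dependence on the failure probability $\delta$. The best known sample bound for clipped SGD is proportional to $r+\sqrt r\log(1/\delta)$ (Das et al., 2024; Liu, 2025). The statistical optimum is $r+\log(1/\delta)$, both for mean estimation (Lugosi and Mendelson, 2019; Cherapanamjeri et al., 2022) and for convex optimization (H. Zhang et al., 2026). We call the coefficient of $\log(1/\delta)$ in these expressions the *price of confidence*.

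Can a better update rule close this gap while keeping only a few vectors? The memory lower bounds we know concern other questions, such as noiseless convex optimization (Marsden et al., 2022) and Gaussian mean estimation (Wu et al., 2026). We show that for martingale noise the answer is no. For an optimizer with $m$ bits of state, the price of confidence is governed by
$$A:=\max\big\{1,\sqrt{rd/m}\,\big\}.$$

**Table 1.** Price of confidence. S.C., C. and N.C. stand for strongly convex, convex and nonconvex. The earlier results are stated for independent samples, and the last two rows for Assumption 2.2.

| Reference | Function | Method | Memory | Price |
|---|---|---|---|---|
| Tsai et al. (2022), $p=2$ | S.C. | clipped SGD | $\tilde O(d)$ | $O(r)$ |
| Das et al. (2024), $p=2$ | S.C., C. | clipped SGD | $\tilde O(d)$ | $\tilde O(\sqrt r)$ |
| Liu (2025) | S.C., C. | clipped SGD | $\tilde O(d)$ | $O(\sqrt r)$ |
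| H. Zhang et al. (2026) | S.C., C. | best possible | unlimited | $\Theta(1)$ |
| **Theorem 3.1** | S.C., C., N.C. | every method | $m$ | $\tilde\Omega(A)$ |
| **Theorem 3.2** | smooth S.C., C., N.C. | Algorithm 1 | $m$ | $\tilde O(A^{q/2})$ |

This paper makes three contributions.

1. **A lower bound for all optimizers.** With $m$ bits, the price of confidence is $\tilde\Omega(A)$, whatever the update rule and the computing power (Theorem 3.1). Momentum, normalized SGD, Adam and Muon store $\tilde O(d)$ bits at logarithmic precision, so each pays $\tilde\Omega(\sqrt r)$.
2. **Optimality of clipped SGD.** On convex problems whose gradients are no larger than the noise, clipped SGD matches the lower bound in all parameters, up to logarithms, for every $p$ (Theorem 3.4).
3. **The trade-off.** For $p=2$ and smooth objectives, the price is $\tilde\Theta(A)$. For every $p$, it becomes polylogarithmic exactly when $m=\tilde\Omega(rd)$ (Theorems 3.1 and 3.2).

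The lower bound uses noise whose law depends on the past. It makes no claim about independent noise.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\psi(y)=\max\{-1,\min\{y,1\}\}$. The letter $C$ denotes absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants depending on $p$ and $\nu$, and powers of logarithms other than $\log(1/\delta)$.

An *$m$-bit optimizer* has states $M_0,\dots,M_T\in\{0,1\}^m$. At step $t$ it queries a point $x_t$ determined by $(t,M_{t-1})$ and receives $G_t=\nabla f(x_t)+\xi_t$. It then computes $M_t$ by any measurable rule from $t$, $M_{t-1}$, $G_t$ and fresh random bits.

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$, and *$\varepsilon$-optimal* if $f(x)-f^\star\le\varepsilon$. For either criterion, a run *succeeds* if more than half of $x_1,\dots,x_T$ meet it. The proof of the lower bound applies equally to optimizers that return one point.

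Our upper bound uses the following method, which stores $O(s)$ vectors.

> **Algorithm 1: Tested Subspace Descent**
>
> **Require:** $s\in\{1,\dots,r\}$, batch size $n$, scalars $\gamma,\alpha,L>0$, integers $K,W$.
>
> Run $W$ epochs. Each starts from $x=0$ and has $K$ rounds. In a round, all queries are made at $x$.
>
> 1. **Span.** Store $s$ batch means. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of their span, with $|\mathcal N|\le5^s$. If the span is trivial, use any unit vector.
> 2. **Select.** Take $s$ further batch means $\bar G_i$. Choose $u\in\mathcal N$ to maximize $\operatorname{median}_i\langle\bar G_i,u\rangle$.
> 3. **Test.** Take $sn$ further gradients and set $\hat y=\frac1{\alpha sn}\sum_t\psi(\alpha\langle G_t,u\rangle)$. If $\hat y\ge2\gamma$, set $x:=x-\gamma u/L$.

Let $\mathcal F_t$ contain everything that has happened up to step $t$, including the states. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

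**Assumption 2.1.** For some $\nu\in(0,1]$ and $L>0$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$.

**Assumption 2.2.** Let $r\in\{1,\dots,d\}$.

(i) $\mathbb E_{t-1}\xi_t=0$.

(ii) There are $\mathcal F_{t-1}$-measurable $\sigma_t$ such that, almost surely and for all unit vectors $u$,
$$\mathbb E_{t-1}|\langle\xi_t,u\rangle|^p\le\sigma_t^p,\qquad\mathbb E_{t-1}\|\xi_t\|^p\le(\sigma_t\sqrt r)^p,\qquad\frac1T\sum_{t=1}^T\sigma_t^p\le\sigma^p.$$

The two moment bounds are conditional versions of those in Liu (2025). As in Freedman's inequality, only the total of the conditional moments is restricted. We call the stronger requirement $\sigma_t\le\sigma$ for all $t$ the *stepwise* assumption.

### 2.1 Tools for heavy-tailed analysis

The following lemmas are proved in Appendix A.

**Lemma 2.1.** Let $\bar\xi$ be the mean noise of a batch of $n$ consecutive steps. Call the batch *quiet* if its mean of $\sigma_t^p$ is at most $\Lambda\sigma^p$. Let $u$ be a unit vector fixed before the batch. Given the past, each of the events
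$$\{\text{quiet},\ |\langle\bar\xi,u\rangle|>\gamma\},\qquad\{\text{quiet},\ \|\bar\xi\|>\gamma\sqrt r\}$$
has probability at most $2\Lambda(\sigma/\gamma)^pn^{1-p}$.

**Lemma 2.2.** If a real random variable $Z$ has mean $z$ with $|z|\le1/16$, then
$$\log\mathbb Ee^{\pm\psi(Z)}\le\pm z+|z|/4+4\,\mathbb E|Z-z|^p.$$

**Lemma 2.3.** Let a law $P'$ on $\mathbb R^d$ have mean $v-b$ and second moment $\Sigma$ about $v$. There is a law $P\ge P'/(1+\|b\|^2)$ with mean $v$ and covariance at most $\Sigma+\Sigma'$, where $\Sigma'\succeq0$ and $\operatorname{tr}\Sigma'\le1$.

**Lemma 2.4.** (i) For any laws $\mathbb Q,\mathbb P$ and any event $\mathcal E$,
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$

(ii) Suppose that each of $k$ successive events has probability at most $\eta\le1$ given the past. Then at least $\theta k$ of them occur with probability at most $2^k\eta^{\theta k}$.

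## 3 Main Results

### 3.1 Incompatibility between small memory and heavy tails

Take a pool of Gaussian vectors, centered so that they sum to zero. Declare a random $1/a$ fraction of them to be outliers. The others have a nonzero mean $v$. A stream of uniform draws from the pool says nothing about which vectors were declared outliers, so it does not determine $v$.

We want this stream to be a plausible run of an oracle with mean $v$. Outliers that occur too often cost only about $(\log r)/a$ in relative entropy per draw. The difficulty is that the pool must be small, so the noise has a large variance along any direction of the pool that the optimizer remembers. These directions must be masked without reference to the outlier set, since otherwise the stream would reveal it. The next lemma does this for an arbitrary memory state.

Let $a\ge4$ and $j\ge1$ be integers, and let $N=aj$. For a $j$-subset $O\subset\{1,\dots,N\}$, put
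$$c_O=\frac{\mathbf 1_{O^c}}{N-j}-\frac{\mathbf 1}{N}.$$
Let $R_O$ be the orthogonal projector onto the vectors that vanish on $O$ and sum to zero.

**Lemma 3.1 (Masking).** Let $X\in\mathbb R^{N\times d}$ have independent standard Gaussian entries. Let $M$ take at most $2^m$ values, where $m\ge1$, with any dependence on $X$. Let $O$ be uniform and independent of $(X,M)$, and let $\mathcal G$ be generated by $(M,O,X^\top c_O)$. There is a matrix $E=E(X,M)$ such that
$$\mathbb E\|E\|_F^2+\frac N8\,\mathbb E\Big(\big\|\mathbb E[(X-E)^\top R_O(X-E)\mid\mathcal G]\big\|-6N\Big)_+\le13m.$$

The proof is in Appendix B.1. The lower bounds below involve
$$\Gamma:=r+\Big(1+\frac A{\log2r}\Big)\log\frac1\delta.$$

**Theorem 3.1 (Lower Bound for All Optimizers).** Let $m\ge d$, $\delta\le1/16$ and $\varepsilon\le\sigma/C$. Let $h$ be any differentiable function. Suppose that an $m$-bit optimizer succeeds for $\varepsilon$-stationarity with probability at least $1-\delta$, for every $f=h-\langle w,\cdot\rangle$ with $\|w\|\le16\varepsilon$ and all noise satisfying Assumption 2.2. Then
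$$T\ge\Big(\frac\sigma{C\varepsilon}\Big)^q\,\Gamma.$$
If success is required only under the stepwise assumption, the same bound holds with $A^{2/3}$ in place of $A$.

The proof is in Appendix B.2.

**Theorem 3.2 (Convergence of Tested Subspace Descent).** Suppose that Assumption 2.1 holds with $\nu=1$, that Assumption 2.2 holds, and that $f(0)-f^\star\le\Delta$. Let $1\le\sqrt{L\Delta}/\varepsilon\le(\sigma/\varepsilon)^q$. For every $s\le r$, Algorithm 1 with suitable parameters succeeds for $\varepsilon$-stationarity with probability at least $1-\delta$, and
$$T\le\Big(\frac{C\sigma}\varepsilon\Big)^q\Big(\frac rs\Big)^{q/4}\Big[\sqrt{rs}\,\frac{L\Delta}{\varepsilon^2}+\log\frac1\delta\Big].$$
It uses at most $sm_0$ bits, where $m_0=Cqd\log(2d\sigma/\varepsilon)$.

The proof is in Appendix B.3. For $m\ge m_0$, take $s=\min\{r,\lfloor m/m_0\rfloor\}$. The bound becomes $\tilde O\big((\sigma/\varepsilon)^q\,\Phi(L\Delta/\varepsilon^2)\big)$, where
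$$\Phi(k):=A^{q/2-1}\Big[kr+A\log\frac1\delta\Big].$$
When $p=2$, this is $\Phi(k)=kr+A\log(1/\delta)$. It matches $\Gamma$ in $r$, $d$, $m$ and $\delta$, up to logarithms.

In the next three theorems, $T^\star$ is the least $T$ for which some $m$-bit optimizer succeeds with probability at least $1-\delta$ on the whole class, under Assumption 2.2. We take $\delta\le1/16$, and $\varepsilon$ below a threshold that does not depend on $r,d,m,\delta$. Lower bounds require $m\ge d$. Bounds involving $\Phi$ require $m\ge m_0$, evaluated at the gradient accuracy used. The proofs are in Appendices B.4 and B.5.

### 3.2 Strongly Convex Case

**Theorem 3.3.** Consider $\varepsilon$-optimality for $\mu$-strongly convex functions that satisfy Assumption 2.1 with $\nu=1$ and $f(0)-f^\star\le\Delta$. Then
$$\Big(\frac\sigma{C\sqrt{\mu\varepsilon}}\Big)^q\Gamma\ \le\ T^\star\ \le\ \tilde O\Big(\Big(\frac\sigma{\sqrt{\mu\varepsilon}}\Big)^q\Phi\Big(\frac{L\Delta}{\mu\varepsilon}\Big)\Big).$$

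The lower bound already holds for isotropic quadratics, that is, for mean estimation. The penalty therefore does not come from ill-conditioning.

### 3.3 Convex Case

**Theorem 3.4.** Consider $\varepsilon$-optimality for convex functions that satisfy Assumption 2.1 and have a minimizer in the ball $\|x\|\le D$.

(i) $T^\star\ge(c_\nu\sigma D/\varepsilon)^q\,\Gamma$, where $c_\nu>0$ depends only on $\nu$. This holds even on the subclass with $\|\nabla f\|\le\sigma$ on the ball.

(ii) On that subclass, projected clipped SGD uses $O(d\log(2dT))$ bits and succeeds with probability at least $1-\delta$ with
$$T\le\Big(\frac{C\sigma D}\varepsilon\Big)^q\Big[r+\sqrt r\log\frac1\delta\Big].$$

(iii) If $\nu=1$, then $T^\star\le\tilde O\big((\sigma D/\varepsilon)^q\,\Phi(L^2D^4/\varepsilon^2)\big)$.

Part (ii) is the rate of Liu (2025). We include a proof only to check it under Assumption 2.2. Since $A=\tilde\Theta(\sqrt r)$ when $m=\tilde O(d)$, parts (i) and (ii) agree up to logarithms for every $p\in(1,2]$.

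### 3.4 Nonconvex Case

**Theorem 3.5.** Consider $\varepsilon$-stationarity for functions that satisfy Assumption 2.1 and $f(0)-f^\star\le\Delta$. Then $T^\star\ge(\sigma/(C\varepsilon))^q\,\Gamma$. If $\nu=1$, then also $T^\star\le\tilde O\big((\sigma/\varepsilon)^q\,\Phi(L\Delta/\varepsilon^2)\big)$.

**Comparison with Yamada et al. (2026).** That paper finds slower rates for vanilla momentum than for its clipped and normalized variants. Theorem 3.1 identifies a limit that the vanilla and modified methods share. It needs no relation between $\nu$ and $p$. Fatkhullin et al. (2025) prove high-probability lower bounds for fixed linear combinations of gradients, whereas Theorem 3.1 allows any nonlinear rule.

**Analytical framework.** An oracle that reacts to the state corresponds to the white-box streaming model of Ajtai et al. (2022). For a deterministic optimizer, it is simply an oracle that depends on past gradients. The proof of Lemma 3.1 combines minimax duality with Maurey's sampling argument (Pisier, 1981). We turn the pool into an oracle by a discrete Markovian projection, in the spirit of Gyöngy (1986). Algorithm 1 combines subspace optimization (Narkiss and Zibulevsky, 2005), directional medians of means (Lugosi and Mendelson, 2019) and Catoni's (2012) exponential-moment argument.

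**Summary of theoretical findings.** The price of confidence is determined up to logarithms for $p=2$ and smooth objectives. The optimality of clipped SGD and the threshold $rd$ hold for every $p$. Under the stepwise assumption the threshold is still $rd$, but the exponent is not determined: for $p=2$ the price lies between $A^{2/3}$ and $A$. For $p<2$ there is a gap at intermediate memory sizes. We do not claim that the factor $k$ in $\Phi(k)$ is optimal, and the net search in Algorithm 1 takes time exponential in $s$.

## 4 Conclusion

Under heavy-tailed martingale noise with a time-averaged moment bound, the gap between clipped SGD and the statistical optimum is caused by memory. No update rule with near-linear state closes it, and closing it takes about as many stored vectors as the noise has effective dimensions. The main questions left open are the exact exponent under the stepwise assumption and the intermediate trade-off for $p<2$.

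## Appendix A: Proofs of Lemmas in Section 2

### A.1 Proof of Lemma 2.1

For $\nu\in(0,1]$, the map $x\mapsto\|x\|^{\nu-1}x$ is $\nu$-Hölder with constant $2^{1-\nu}$ (Rodomanov and Nesterov, 2020). Integrating this with $\nu=p-1$ gives
$$\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2\|y\|^p.$$
Hence martingale differences satisfy $\mathbb E\|\sum_t\xi_t\|^p\le2\sum_t\mathbb E\|\xi_t\|^p$.

Multiply $\xi_t$ by the predictable indicator that the batch's sum of $\sigma_i^p$ through time $t$ is at most $n\Lambda\sigma^p$. This changes nothing on a quiet batch. Apply the moment bound and Markov's inequality to the modified vectors and to their inner products with $u$. ∎

### A.2 Proof of Lemma 2.2

Checking $|y|\le1$ and $|y|>1$ separately gives $e^{\psi(y)}\le1+y+\min\{y^2,|y|^p\}$. Comparing $|Z-z|$ with $|z|$ gives $\min\{Z^2,|Z|^p\}\le4z^2+4|Z-z|^p$. Take expectations, and use $4z^2\le|z|/4$ and the fact that $\psi$ is odd. ∎

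### A.3 Proof of Lemma 2.3

If $b=0$, take $P=P'$. Otherwise, give $P'$ the weight $1/(1+\|b\|^2)$ and put the remaining mass at $v+b/\|b\|^2$. The mean is $v$. The atom contributes a matrix of trace $1/(1+\|b\|^2)$ to the covariance. ∎

### A.4 Proof of Lemma 2.4

Part (i) is the data-processing inequality for the indicator of $\mathcal E$. Part (ii) is a union bound over sets of $\lceil\theta k\rceil$ indices. ∎

## Appendix B: Proofs of Lemmas and Theorems in Section 3

### B.1 Proof of Lemma 3.1

Let $k=\lfloor(N-j-1)/2\rfloor$. Then $k\ge N/8$.

**Step 1: duality.** Let $\mathcal H$ be the set of $\mathcal G$-measurable $d\times d$ matrices $H\succeq0$ with $\operatorname{tr}H\le1$. For square-integrable $E=E(X,M)$, define
$$\mathcal L(E,H)=\mathbb E\|E\|_F^2+k\,\mathbb E\operatorname{tr}\big[H(X-E)^\top R_O(X-E)\big]-6Nk\,\mathbb E\operatorname{tr}H.$$
The left side of the lemma is at most $\max_H\mathcal L(E,H)$.

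The set $\mathcal H$ is convex and weak-$*$ compact in $L^\infty$. The function $\mathcal L$ is affine and weak-$*$ continuous in $H$, and convex and continuous in $E\in L^2$. Under these conditions, Sion's (1958) theorem gives $\inf_E\max_H\mathcal L=\max_H\inf_E\mathcal L$. It therefore suffices to show that $\inf_E\mathcal L(E,H)\le12m$ for each $H$.

Fix $H$. By spectral decomposition, $H=\mathbb E_\omega[uu^\top]$, where $\omega$ is an independent seed and $u=u(M,O,X^\top c_O,\omega)$ is a unit vector or zero. Write $\mathbb E'$ for expectation given $(X,M)$.

**Step 2: ridge regression.** For each $(X,M)$, let $E$ minimize
$$\|E\|_F^2+k\,\mathbb E'\|R_O(X-E)u\|^2,$$
and let $V$ be the minimum. Put $b=R_O(X-E)u$. The optimality condition is $E=k\,\mathbb E'[bu^\top]$. It implies $\langle X-E,E\rangle=k\,\mathbb E'\|b\|^2$, so
$$V=\|E\|_F^2+k\,\mathbb E'\|b\|^2=\langle X,E\rangle\le\|X\|_F^2.$$

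Draw $k$ independent copies $(O_i,\omega_i)$ of $(O,\omega)$, with corresponding vectors $u_i$ and $b_i$. Set $\hat E=\sum_ib_iu_i^\top$. Then
$$\mathbb E'\hat E=E,\qquad\mathbb E'\|\hat E\|_F^2\le V.\tag{1}$$

**Step 3: the part of $X$ seen by the copies.** Let $\Pi$ project onto the span of $c_{O_1},\dots,c_{O_k}$. The matrix $\bar\Pi=\mathbb E[\Pi\mid O_1]$ commutes with every permutation of $O_1^c$. For $l,l'\notin O_1$, the transposition of $l$ and $l'$ therefore negates $\bar\Pi(e_l-e_{l'})$. This vector is thus a multiple of $e_l-e_{l'}$, and by symmetry the multiplier is a constant $\vartheta\ge0$.

Hence $\bar\Pi R_{O_1}=\vartheta R_{O_1}$. Taking traces gives $\vartheta(N-j-1)\le k$, so $\vartheta\le1/2$. Each $b_i$ lies in the range of $R_{O_i}$, and $(b_i,u_i)$ does not depend on the other copies. It follows that
$$\mathbb E'\langle\Pi X,\hat E\rangle=\sum_i\mathbb E'[b_i^\top\Pi Xu_i]=\vartheta\langle X,E\rangle\le V/2.\tag{2}$$

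**Step 4: the unseen part.** Let $U$ project onto the span of the $u_i$, and let $J$ be the number of nonzero $u_i$. Put $Z=\|(I-\Pi)XU\|_F^2$. Define $U_z,J_z,Z_z$ in the same way with $M$ replaced by a fixed value $z$.

Condition on all $(O_i,\omega_i)$ and on $\Pi X$. This fixes $U_z$ and $J_z$, while $(I-\Pi)X$ keeps its Gaussian law. So $Z_z$ is chi-squared with at most $NJ_z$ degrees of freedom. Since $\mathbb Ee^{\chi_l^2/4}=2^{l/2}$, we obtain
$$\mathbb E\exp\big((Z_z-1.5NJ_z)/4\big)\le1.$$
Summing over the at most $2^m$ values of $z$ and using Jensen's inequality gives
$$\mathbb EZ\le3m+1.5N\,\mathbb EJ=3m+1.5Nk\,\mathbb E\operatorname{tr}H.\tag{3}$$

Finally, $\hat E=\hat EU$. By (1), (2) and Cauchy–Schwarz,
$$\tfrac12\mathbb EV\le\mathbb E\langle(I-\Pi)XU,\hat E\rangle\le\sqrt{\mathbb EZ\cdot\mathbb EV}.$$
Thus $\mathbb EV\le4\,\mathbb EZ$, and (3) gives $\mathcal L(E,H)\le12m$. ∎

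### B.2 Proof of Theorem 3.1

**Step 1: the form of the oracle.** Let $\pi=(C_0\varepsilon/\sigma)^q\le1/2$, where $C_0$ is a large absolute constant. Let $B_t$ be independent Bernoulli($\pi$) variables. We use
$$G_t=\nabla h(x_t)-\frac{8\varepsilon}\pi B_tY_t,$$
where $Y_t$ is independent of $B_t$ given the past. If $Y_t$ has conditional mean $v$, this is unbiased for $w=8\varepsilon v$.

Suppose that $\mathbb E_{t-1}[Y_tY_t^\top]$ has norm at most $S_t$ and trace at most $rS_t$. Centering at most doubles an $L^p$ norm, so we may take $\sigma_t=16\varepsilon\pi^{-1/q}\sqrt{S_t}$. By Jensen's inequality, the instance is admissible if
$$\|v\|\le2\qquad\text{and}\qquad\frac1T\sum_tS_t\le(C_0/16)^2.\tag{4}$$
It is stepwise admissible if each $S_t$ obeys this bound. The query $x_t$ is $\varepsilon$-stationary exactly when $\|\hat v_t-v\|\le1/8$, where $\hat v_t=\nabla h(x_t)/(8\varepsilon)$.

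**Step 2: two classical bounds.** First take $Y_t\equiv e_1$ or $Y_t\equiv-e_1$. With probability at least $e^{-2\pi T}$, all $B_t$ vanish. The two runs then coincide and cannot both succeed. Hence
$$\pi T\ge\tfrac12\log\tfrac1{2\delta}\ge1.\tag{5}$$

Next take $v\sim N(0,I_r/r)$ and $Y_t\sim N(v,I_r)$ in the first $r$ coordinates. The run succeeds with probability at least $\frac34\cdot\frac{15}{16}>0.7$.

If instead $Y_t\sim N(0,I_r)$, then $\hat v_t$ is independent of $v$. Each query then meets the criterion with probability at most $\Pr[\chi_r^2\le r/64]\le e^{-1.5r}$, so the run succeeds with probability at most $2e^{-1.5r}$. The relative entropy between the two experiments is at most $\pi T/2$. Lemma 2.4(i) gives $\pi T\ge2.1r-2.4$. Together with (5), this yields $\pi T\ge r/2$.

It remains to prove the term containing $A$. Let $a=\lfloor A\rfloor$, or $a=\lfloor A^{2/3}\rfloor$ in the stepwise case. By (5) we may assume $a\ge256$. Since $m\ge d$, we have $a^2\le r$. Set
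$$j=\lceil r/a^2\rceil,\qquad N=aj\in[r/a,\,2r/a],\qquad\kappa=a^2/A^2.$$
Then $m\le\kappa Nd/a$. Also $\kappa\le1$, and $\kappa\le1/a$ in the stepwise case.

**Step 3: a stream that hides the mean.** Draw $X$ and $O$ as in Lemma 3.1. Put $\varsigma^2=N(a-1)/d$ and $v=\varsigma X^\top c_O$. Since $\|c_O\|^2=1/(N(a-1))$, we have $v\sim N(0,I_d/d)$.

Define the stream recursively. At step $t$, apply Lemma 3.1 to $(X,M_{t-1})$ to obtain $E_t$. Draw a fresh uniform index $I_t\in\{1,\dots,N\}$ and set
$$Y_t=\varsigma(X-E_t)^\top\big(e_{I_t}-\mathbf 1/N\big).$$
The set $O$ is never used. It therefore stays independent of $(X,M_t)$, as the lemma requires.

Let $O'$ be an independent copy of $O$, with corresponding vector $v'$. Since $\mathbb E|O\cap O'|=j/a$, we have $|O\cap O'|\le j/2$ except with probability $2/a$. In that case $\|c_O-c_{O'}\|\ge\|c_O\|$. The vectors $v,v'$ are independent and identically distributed given $(X,M_{t-1})$, so
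$$\Pr\big[\|\hat v_t-v\|\le\tfrac18\big]^2\le\Pr\big[\|v-v'\|\le\tfrac14\big]\le\frac2a+\Pr\big[\chi^2_d\le\tfrac d{16}\big]\le\frac1{64}.\tag{6}$$

**Step 4: conditional moments.** Fix $t$ and omit it from the notation. Let $\mathcal G$ be generated by $(M_{t-1},O,v)$. Let $Q$ be the law of $Y$ given $\mathcal G$. It has mean zero. Splitting according to whether $I\in O$ gives
$$Q=(1-1/a)\,Q^{\rm in}+Q^{\rm out}/a.$$

For $i\notin O$ we have $e_i-\mathbf 1/N=c_O+R_Oe_i$. Thus, with $\beta=\varsigma E^\top c_O$,
$$Y-v=-\beta+\varsigma(X-E)^\top R_Oe_I\qquad\text{when }I\notin O.$$
The last term averages to zero over $I\notin O$, and $\varsigma^2/(N-j)=a/d$. So $Q^{\rm in}$ has mean $v-\mathbb E[\beta\mid\mathcal G]$, and its second moment about $v$ is
$$\Sigma^{\rm in}=\mathbb E\Big[\beta\beta^\top+\frac ad(X-E)^\top R_O(X-E)\,\Big|\,\mathcal G\Big].$$

The matrix $E$ is independent of $O$, and $\mathbb E[c_Oc_O^\top]\preceq\|c_O\|^2I_N/(N-1)$. Lemma 3.1 and $6aN/d\le12$ therefore give
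$$\mathbb E\|\beta\|^2\le\frac{13m}{d(N-1)}\le\frac{14\kappa}a,\qquad\mathbb E\big(\|\Sigma^{\rm in}\|-12\big)_+\le C\kappa.\tag{7}$$

Put $\phi=\frac a{rd}\,\mathbb E[\|X-E\|_F^2\mid\mathcal G]$. Then
$$\mathbb E_Q\|Y\|^2\le r\phi,\qquad\operatorname{tr}\Sigma^{\rm in}\le r\phi+\mathbb E[\|\beta\|^2\mid\mathcal G].$$
Using $\|X-E\|_F^2\le2\|X\|_F^2+2\|E\|_F^2$ and $\operatorname{Var}\|X\|_F^2=2Nd$, we get
$$\mathbb E(\phi-4)_+\le4\sqrt{2/(Nd)}+26\kappa/a\le C/a.\tag{8}$$

**Step 5: a nearby law with mean $v$.** Let $P'=(1-1/r)Q^{\rm in}+Q/r$. This lowers the weight of $Q^{\rm out}$ from $1/a$ to $1/(ar)$, so $\mathrm{KL}(Q\|P')\le(\log r)/a$. The mean of $P'$ is $v-b$, where
$$\mathbb E\|b\|^2\le\mathbb E\|\beta\|^2+1/r\le C/a.$$

Its second moment about $v$ satisfies $\Sigma\preceq\Sigma^{\rm in}+(\mathbb E_Q[YY^\top]+vv^\top)/r$. Define
$$\lambda=\big(\max\{\|\Sigma\|,\ \operatorname{tr}\Sigma/r\}-16\big)_+.$$
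By (7) and (8), $\mathbb E\lambda\le C(\kappa+1/a)$.

Lemma 2.3 turns $P'$ into a law $P$ with mean exactly $v$. Its covariance has norm at most $\lambda+17$ and trace at most $r(\lambda+17)$. When $\|v\|\le2$, we may therefore take $S=\lambda+21$ in Step 1. Moreover,
$$\mathbb E\,\mathrm{KL}(Q\|P)\le\frac{\log r}a+\mathbb E\|b\|^2\le\frac{C\log r}a.\tag{9}$$

In the stepwise case, replace $P$ by its mixture with the point mass at $v$, giving $P$ the weight $1/(1+\lambda)$. Then $S=21$ is valid. The relative entropy grows by at most $\lambda$, and here $\mathbb E\lambda\le C/a$. So (9) still holds.

**Step 6: change of measure.** Restore the index $t$. The laws $Q_t,P_t$ and the number $S_t$ are functions of $(M_{t-1},O,v)$. Consider two experiments. Both draw $(O,v)$ from the law above and then run the optimizer. Under $\mathbb Q$, each $Y_t$ is drawn afresh from $Q_t$. Under $\mathbb P$, it is drawn afresh from $P_t$.

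By induction on $t$, the triple $(M_t,O,v)$ has the same law under $\mathbb Q$ as in Step 3. Hence (6), (9) and the bound on $\mathbb E\lambda_t$ hold under $\mathbb Q$. Only steps with $B_t=1$ use $Y_t$. The chain rule, applied to $(O,v)$ and the sequence of gradients and states, gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\pi T(\log r)/a.$$

Let $\mathcal E$ be the event that (4) holds and the run fails. Under $\mathbb Q$, the run succeeds with probability at most $1/4$, by (6) and Markov's inequality. Each condition in (4) fails with probability at most $1/8$, by Chebyshev's and Markov's inequalities, once $C_0$ is large. So $\mathbb Q(\mathcal E)\ge1/2$.

Now fix $(O,v)$ with $\|v\|\le2$. Consider the oracle that uses $P_t$ while $\sum_{i\le t}S_i\le T(C_0/16)^2$, and returns exact gradients afterwards. It satisfies Assumption 2.2. In the stepwise case it never switches and satisfies the stepwise assumption. It agrees with $\mathbb P$ on all trajectories in $\mathcal E$. Averaging the optimizer's guarantee over $(O,v)$ gives $\mathbb P(\mathcal E)\le\delta$.

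Lemma 2.4(i) yields
$$\log\frac1{4\delta}\le\frac{C\pi T\log r}a.$$
Since $\delta\le1/16$, the left side is at least $\frac12\log(1/\delta)$. Combining this with Step 2 proves the theorem. ∎

### B.3 Proof of Theorem 3.2

Let $C_1$ be a large absolute constant, and set
$$\rho=(s/r)^{1/4},\quad\gamma=\frac{\rho\varepsilon}{16},\quad n=\Big\lceil\Big(\frac{C_1\sigma}\gamma\Big)^q\Big\rceil,\quad\alpha=\frac{2500}{\gamma n},$$
$$K=\Big\lceil\frac{100L\Delta}{\gamma^2}\Big\rceil,\qquad W=\Big\lceil\frac{\log(1/\delta)}{sK}\Big\rceil.$$
Then $T=3snKW\le3n(sK+\log(1/\delta))$, which gives the stated bound.

Use Lemma 2.1 with $\Lambda=12000$. Its probability bound is at most $\eta:=2\Lambda/C_1$. Call a round *quiet* if at most $s/4$ of its Span and Select batches are not quiet. Call an epoch *quiet* if its mean of $\sigma_t^p$ is at most $10\sigma^p$. At most $W/10$ epochs are not quiet. In a quiet epoch, at most $120K/\Lambda=K/100$ rounds are not quiet.

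**Step 1: the span contains a descent direction.** Consider a round with $g=\nabla f(x)$ and $\|g\|>\varepsilon$. Write the Span batch means as $g+\zeta_i$. Starting from $S_0=0$, call batch $i$ *clean* if
$$\|\zeta_i\|\le\gamma\sqrt r,\qquad|\langle\zeta_i,g\rangle|\le\gamma\|g\|,\qquad|\langle\zeta_i,S_{i-1}\rangle|\le\gamma\|S_{i-1}\|.$$
Set $S_i=S_{i-1}+\zeta_i$ for a clean batch, and $S_i=S_{i-1}$ otherwise. By Lemmas 2.1 and 2.4(ii), the round is quiet with fewer than $s/2$ clean batches with probability at most $2^s(3\eta)^{s/4}$.

Suppose that $k\ge s/2$ batches are clean. The number $S^*=\max_i\|S_i\|$ satisfies $S^{*2}\le2k\gamma S^*+k\gamma^2r$. Hence $S^*\le2k\gamma+\gamma\sqrt{kr}$. The vector $g+S_s/k$ lies in the span, so the projection of $g$ onto the span has norm at least
$$\frac{\|g\|(\|g\|-\gamma)}{\|g\|+2\gamma+\gamma\sqrt{2r/s}}\ge12\gamma.$$
Some $u'\in\mathcal N$ therefore has $\langle g,u'\rangle\ge10\gamma$.

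A union bound over $\mathcal N$ shows that the round is quiet and some Select median errs by more than $\gamma$ with probability at most $10^s\eta^{s/4}$. If no median errs, the chosen direction has $\langle g,u\rangle\ge8\gamma$.

Call a round *unlucky* if it is quiet, $\|g\|>\varepsilon$ and $\langle g,u\rangle<8\gamma$. For large $C_1$, this has probability at most $e^{-2300s}$ given the past. By Lemma 2.4(ii), an epoch has at least $K/100$ unlucky rounds with probability at most $e^{-22Ks}$.

**Step 2: the test limits harmful steps.** Put $y=\langle g,u\rangle$. If $\alpha\|g\|\le1/16$, define
$$\Xi^\pm=\alpha sn\big(\pm(\hat y-y)-|y|/4\big)-4\alpha^p\sum_t\sigma_t^p,$$
where the sum runs over the Test samples. Otherwise put $\Xi^\pm=0$. Applying Lemma 2.2 to the samples in turn gives $\mathbb Ee^{\Xi^\pm}\le1$, given the past. Define
$$\chi=\frac{\max\{\Xi^+,\Xi^-,0\}+4\alpha^p\sum_t\sigma_t^p}{2500s}.$$
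Whenever $\alpha\|g\|\le1/16$, we have
$$|\hat y-y|\le|y|/4+\gamma\chi.\tag{10}$$

The exponential of $\max\{\Xi^+,\Xi^-,0\}$ has conditional mean at most $3$. So these maxima sum to at most $24Ks$ over an epoch, except with probability $e^{-22Ks}$. In a quiet epoch, the remaining terms in the numerators sum to at most $120Ks(2500/C_1)^p\le Ks$. Together these give $\sum\chi\le K/100$.

If (10) holds and the step is taken, then $y\ge\gamma(1.6-4\chi/3)$. Smoothness gives
$$f(x-\gamma u/L)\le f(x)-\frac{\gamma^2}L(1-2\chi).\tag{11}$$
If (10) holds with $y\ge8\gamma$ and $\chi\le1$, then the step is taken.

**Step 3: counting rounds.** Consider a quiet epoch in which neither exceptional event occurs. We claim that $f(x)-f^\star\le4\Delta$ in all its rounds. While this holds, $\|g\|\le\sqrt{8L\Delta}$. Also
$$\gamma n\ge C_1\varepsilon(\sigma/\varepsilon)^q\ge C_1\sqrt{L\Delta}.$$
So $\alpha\|g\|\le1/16$, and (11) applies. The total increase of $f$ is at most $\gamma^2K/(50L)\le3\Delta$, which proves the claim by induction.

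Summing (11) shows that at most $L\Delta/\gamma^2+2\sum\chi\le3K/100$ steps are taken. A round with $\|g\|>\varepsilon$ must take a step, have $\chi>1$, be unlucky, or fail to be quiet. Hence at most $6K/100$ rounds have $\|g\|>\varepsilon$.

Given the past, an epoch has an exceptional event with probability at most $e^{-20Ks}$. By Lemma 2.4(ii), at least $W/10$ epochs have one with probability at most $2^We^{-2KsW}\le\delta$. Otherwise, at most $26\%$ of all queries fail to be $\varepsilon$-stationary, and the run succeeds.

**Step 4: memory.** The method stores $O(s)$ vectors and one running scalar sum. Every iterate has $\|x\|\le K\gamma/L$, and hence $\|\nabla f(x)\|\le2K\gamma$.

In the Span and Select batches, replace any gradient of norm above $\gamma(2K+n\sqrt r)$ by zero. By the stopping argument of Appendix A.1 and a union bound, a batch is quiet and affected with probability at most $\eta$. All stored numbers are now polynomially bounded in $d,n,K$, in units of $\gamma$, $\gamma/L$ or $1$.

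Round them with a sufficiently small inverse-polynomial precision. The errors in the batch means are absorbed by applying Lemma 2.1 with $\gamma/2$ and enlarging $C_1$. The errors in $u$, $\hat y$ and $x$ are absorbed by the slack in (11), whose derivation gives $1.1$ in place of $1$, and by the slack in the acceptance condition. Each number needs $O(\log(dnK))=O(q\log(2d\sigma/\varepsilon))$ bits. ∎

### B.4 Proofs of Theorems 3.3, 3.4(i), 3.4(iii) and 3.5

Let $\varepsilon_*$ denote the gradient accuracy at which Theorems 3.1 and 3.2 are applied.

**Strongly convex functions.** Take $\varepsilon_*=\sqrt{2\mu\varepsilon}$. The inequality $f-f^\star\le\|\nabla f\|^2/(2\mu)$ gives the upper bound. For the lower bound take $h=\frac\mu2\|x\|^2$. The inequality is then an equality, and $f(0)-f^\star\le256\varepsilon\le\Delta$.

For the other two classes, use
$$h(x)=\frac\ell{2(\nu+1)}\|x\|^{\nu+1}.$$
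By the fact quoted in Appendix A.1, its gradient is $\nu$-Hölder with constant at most $\ell$. The minimizer of $f=h-\langle w,\cdot\rangle$ has norm at most $(32\varepsilon_*/\ell)^{1/\nu}$.

**Nonconvex functions.** Take $\varepsilon_*=\varepsilon$ and $\ell=L$. Then $f(0)-f^\star\le16\varepsilon(32\varepsilon/L)^{1/\nu}\le\Delta$ for small $\varepsilon$, so Theorem 3.1 applies. The upper bound is Theorem 3.2.

**Convex functions.** For the lower bound take $\varepsilon_*=\frac{\nu+1}\nu32^{1/\nu}\varepsilon/D$ and $\ell=32\varepsilon_*/D^\nu\le L$. The minimizer lies in the ball, and $\|\nabla f\|\le32\varepsilon_*\le\sigma$ there. Minimizing the Hölder descent inequality gives
$$f(x)-f^\star\ge\frac\nu{\nu+1}\,\ell^{-1/\nu}\|\nabla f(x)\|^{1+1/\nu}.$$
Every $\varepsilon$-optimal point is therefore $\varepsilon_*$-stationary, and Theorem 3.1 applies.

For part (iii), apply Theorem 3.2 to $f+\frac\varepsilon{2D^2}\|x\|^2$ with accuracy $\varepsilon/D$. This function is $2L$-smooth and has initial gap at most $LD^2/2$. By strong convexity, its $(\varepsilon/D)$-stationary points are $\varepsilon/2$-optimal for it. They are therefore $\varepsilon$-optimal for $f$. ∎

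### B.5 Proof of Theorem 3.4(ii)

Let $\epsilon_0=\varepsilon/(C_2D)$ for a large absolute constant $C_2$. Set
$$\tau=\sqrt r\,\epsilon_0(\sigma/\epsilon_0)^q,\qquad\ell=\log(2/\delta),\qquad T=\lceil\tau(\sqrt r+\ell)/\epsilon_0\rceil.$$
Run projected SGD on the ball, with step size $D/(T\epsilon_0)$ and clipped gradients $\hat G_t=\min\{1,\tau/\|G_t\|\}\,G_t$.

Put $S_t=(\sigma_t+\sigma)^p$, so that $\sum_tS_t\le4T\sigma^p$. For unit $u$, we have $\mathbb E_{t-1}|\langle G_t,u\rangle|^p\le S_t$ and $\mathbb E_{t-1}\|G_t\|^p\le r^{p/2}S_t$. Hölder's and Markov's inequalities give
$$|\langle\mathbb E_{t-1}\hat G_t-\nabla f(x_t),u\rangle|\le\mathbb E_{t-1}\big[|\langle G_t,u\rangle|\,\mathbf 1\{\|G_t\|>\tau\}\big]\le S_t(\sqrt r/\tau)^{p-1}.$$
Since $\sigma^p(\sqrt r/\tau)^{p-1}=\epsilon_0$, the biases have total norm at most $4T\epsilon_0$. Similarly, for predictable unit vectors $u_t$,
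$$\sum_t\mathbb E_{t-1}\langle\hat G_t,u_t\rangle^2\le4T\epsilon_0\tau,\qquad\sum_t\mathbb E_{t-1}\|\hat G_t\|^2\le4T\epsilon_0\tau\sqrt r.$$

We use Freedman's (1975) inequality: martingale differences bounded by $b$, with total conditional variance at most $V$, sum to at most $\sqrt{2V\ell}+2b\ell/3$ with probability at least $1-e^{-\ell}$. Apply it twice, using $T\epsilon_0\ge\tau(\sqrt r+\ell)$. With probability at least $1-\delta$,
$$\sum_t\langle\mathbb E_{t-1}\hat G_t-\hat G_t,\ x_t-x^\star\rangle\le CDT\epsilon_0,\qquad\sum_t\|\hat G_t\|^2\le C(T\epsilon_0)^2.$$

Telescoping $\|x_t-x^\star\|^2$ then gives $\sum_t\langle\hat G_t,x_t-x^\star\rangle\le CDT\epsilon_0$. This remains true if each iterate is rounded toward zero by at most $D/T$ in norm, so $O(d\log(2dT))$ bits suffice. Adding the bias and martingale terms and using convexity,
$$\frac1T\sum_t\big(f(x_t)-f^\star\big)\le CD\epsilon_0\le\varepsilon/3.$$
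More than half of the queries are therefore $\varepsilon$-optimal. ∎
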